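# Wrinkling of Long-Time Shape Design Solutions for the Navier–Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the minimizers of a time-averaged shape design problem for planar Navier–Stokes flow look like when the data are rotationally symmetric and the stationary problem is solved only by a disc. Among domains satisfying a uniform ball condition, the answer depends on the sign of an explicit number $\kappa$. If $\kappa<0$, the minimizers are discs for all large horizons $T$. If $\kappa>0$, as always happens for $L^2$ tracking from rest, they carry a number of wrinkles proportional to $\log T$, with a piecewise parabolic profile. Their Hausdorff distance to the stationary solution is then asymptotic to $C(\log T)^{-2}$, where $C$ is explicit and purely geometric.

**Key words.** Navier–Stokes equations, shape design, symmetry breaking, rate of convergence

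**AMS subject classifications.** 49Q10, 35Q93, 76D55, 41A44

## 1. Introduction

A container meant to operate for a long time is usually designed with the stationary flow equations. The expectation is that the result resembles the design one would get from the time-dependent equations.

G. Allaire et al. [2] justified this for two-phase conductors. E. Trélat et al. [14] did so for the heat equation on a variable domain, and listed the rate of convergence of the optimal designs as an open problem. J. S. H. Simon [12] treated the Navier–Stokes equations and bounded the gap between the optimal values by $c(T^{-1}+T^{-1/2})$. M. Hinze et al. [7] obtained the same bound for a phase-field formulation, together with subsequential convergence of minimizers. For time-dependent shapes acting as sources, see G. Lance et al. [10]. As far as we know, no upper or lower rate has been proved for the optimal domains in the problems of [12, 14].

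Our question comes from the experiment in [12], where the computed stationary optimum is a circle and the Hausdorff distance to it is plotted against $T$. The force used there has radial curl, so the problem is rotationally symmetric. *Are the optimal shapes at a large finite horizon circles too?* We show that they are not, and we find their asymptotic form.

Two known effects are involved. A rough wall acts on the bulk like a displaced smooth wall [1]. Apart from this displacement, fast oscillations are exponentially hard to detect from inside. This is the instability mechanism of N. Mandache [11] and of M. Di Cristo and L. Rondi [6]; see A. Ballerini [4] for log-log stability of unknown walls in a fluid. Our observation is that the steady flow and the transient see *different* displacements, and that the difference is proportional to the mean square of the roughness. Wrinkles can therefore shorten the transient at almost no stationary cost.

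Section 2 sets up the problems. Sections 3 and 4 concern state solutions and shape solutions. Section 5 studies domains near the optimal disc, and Section 6 proves the main theorem. Section 7 treats examples, including that of [12], and Section 8 concludes.

## 2. Shape Design Problems

Let $B_s\subset\mathbb R^2$ be the disc of radius $s$ about the origin, $\omega=B_\rho$ and $\mathcal D=B_{R_1}$. As in [12], $\mathcal O_\omega$ is the set of connected open $C^{1,1}$ sets with $\omega\subset\Omega\subset\mathcal D$. Compactness requires a uniform bound, so we work in
$$\mathcal O_\omega^M=\{\Omega\in\mathcal O_\omega:\ \partial\Omega\text{ has interior and exterior tangent discs of radius }1/M\text{ at every point}\}.$$
No symmetry or topology is prescribed. The states $u_\Omega$ and $v_\Omega$ are divergence free, vanish on $\partial\Omega$, and solve
$$\partial_tu-\nu\Delta u+\gamma(u\cdot\nabla)u+\nabla p=f,\qquad u(0)=0,\tag{1}$$
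$$-\nu\Delta v+\gamma(v\cdot\nabla)v+\nabla q=f,\tag{2}$$
with $\nu>0$ and $\gamma\ge0$. For $\beta\ge0$ let $\langle y,z\rangle_\omega=\int_\omega (y\cdot z+\beta\nabla y:\nabla z)$. We minimize
$$J_T(\Omega)=\frac\nu T\int_0^T\|u_\Omega-u_D\|_\omega^2\,dt,\qquad J_s(\Omega)=\nu\|v_\Omega-u_D\|_\omega^2$$
over $\mathcal O_\omega^M$, and call the minima $J_T^*$ and $J_s^*$. The analysis in [12] has $\beta=1$, and the computations have $\beta=0$.

We use polar coordinates, and a bar denotes the mean in $\theta$. A *swirl* is a field $g(r)x^\perp$, where $x^\perp=(-x_2,x_1)$. Its convection term is a gradient, and $\Delta(gx^\perp)=(Lg)x^\perp$, where $Lg=g''+3g'/r$ is the radial Laplacian of $\mathbb R^4$. The space of solenoidal $H^1_0$ fields is $V(\Omega)$, normed by $\|\nabla\cdot\|_{L^2}$.

**(A1)** Up to a gradient, $f=F(r)x^\perp$ with $F>0$ for $r>0$, and $u_D=U_D(r)x^\perp$. Both are smooth.

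The stationary state of $B_R$ is then $v_R=U_Rx^\perp$, where
$$U_R(r)=\frac1\nu\int_r^Rs^{-3}\int_0^s\sigma^3F(\sigma)\,d\sigma\,ds,\qquad 0\le r\le R_1 .$$
Changing $R$ adds a constant to $U_R$, and $\partial_RU_R>0$.

**(A2)** $\gamma\|f\|_{V^*(\mathcal D)}<2\sqrt{\pi\lambda_1}\,\nu^2$, where $\lambda_1$ is the first Stokes eigenvalue of $\mathcal D$.

**(A3)** There is $R_*\in(\rho,R_1)$ with $MR_*>1$ such that $e=U_{R_*}-U_D$ satisfies
$$\langle ex^\perp,x^\perp\rangle_\omega=0,\qquad \gamma\sup_{(0,\rho]}|\mu|<\nu,\qquad \mu(r):=\beta re'(r)-r^{-2}\int_0^rs^3e(s)\,ds .$$

**Remark 2.1.** Condition (A2) is weaker than the smallness assumption of [12]. The orthogonality in (A3) says that $B_*:=B_{R_*}$ is the best centred disc. Both conditions on $e$ hold for the attainable target $u_D=v_{R_*}$.

Let $G$ and $Z$ solve $\partial_t g=\nu Lg$ for $r<R$, with
$$G(\cdot,0)=U_R,\quad G(R,t)=0,\qquad Z(\cdot,0)=0,\quad Z(R,t)=a(t):=\frac{G_r(R,t)}{U_R'(R)}.$$
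Thus $u_{B_R}=(U_R-G)x^\perp$. Taking $R=R_*$, define
$$\kappa=F(R_*)\int_0^\infty\langle Gx^\perp,Zx^\perp\rangle_\omega\,dt.\tag{3}$$
By the maximum principle $G$, $a$ and $Z$ are positive, so $\kappa>0$ whenever $\beta=0$.

Put $m_\pm=R_*(MR_*\pm1)$. Let $\varphi$ be the $2\pi$-periodic $C^1$ function of mean zero whose second derivative equals $m_+$ on one arc and $-m_-$ on the complementary arc. It is unique up to translation, and
$$\|\varphi\|_\infty=\frac{\pi^2m_-m_+(m_-+2m_+)}{6(m_-+m_+)^2},\qquad \overline{\varphi^2}=\frac{\pi^4m_-^2m_+^2(m_-^2+4m_-m_++m_+^2)}{45(m_-+m_+)^4}.$$
Our aim is to prove that, when $\kappa>0$, all minimizers $\Omega_T$ of $J_T$ satisfy
$$d_H(\partial\Omega_T,\partial B_*)=\frac{\|\varphi\|_\infty+o(1)}{k^2},\qquad k:=\frac{\log T}{2\log(R_*/\rho)}.\tag{4}$$
The full statement is Theorem 6.2.

## 3. Properties of state solutions

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and $y\odot z=y\otimes z+z\otimes y$. Constants $c,C>0$ do not depend on $\Omega$, $t$ or $T$.

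Existence for (2) and well-posedness of (1) are classical [13]. We also use the $W^{2,p}\times W^{1,p}$ estimate, $1<p<\infty$, for the Dirichlet Stokes problem with force in $L^p$ on a $C^{1,1}$ domain [3]. It is uniform on $\mathcal O^M_\omega$, whose members have uniformly $C^{1,1}$ charts. Applied with $p=3/2$ and then $p=4$, it bounds $(v_\Omega,q)$ in $W^{2,4}\times W^{1,4}$.

**Lemma 3.1.** *The state $v_\Omega$ is unique. With $w_\Omega=u_\Omega-v_\Omega$,*
$$J_T(\Omega)=J_s(\Omega)+\frac{K_T(\Omega)}T,\qquad K_T(\Omega)=\nu\int_0^T\big(\|w_\Omega\|_\omega^2+2\langle v_\Omega-u_D,w_\Omega\rangle_\omega\big)dt .$$
*Moreover $|K_T(\Omega)|\le C$, and $K_T(\Omega)$ converges exponentially as $T\to\infty$.*

*Proof.* Let $w\in V(\Omega)$. The isoperimetric Sobolev inequality applied to $|w|^2$ gives $\|w\|_{L^4}^2\le\pi^{-1/2}\|w\|\|\nabla w\|$. The symmetric gradient of $v_\Omega$ is traceless, so its operator norm has $L^2$ norm $\frac12\|\nabla v_\Omega\|\le\|f\|_{V^*(\mathcal D)}/(2\nu)$. By (A2), for some $\nu_0>0$,
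$$\gamma|((w\cdot\nabla)v_\Omega,w)|\le(\nu-\nu_0)\|\nabla w\|^2.\tag{5}$$
This gives uniqueness and $\frac d{dt}\|w_\Omega\|^2+2\nu_0\|\nabla w_\Omega\|^2\le0$. Hence $\int_0^\infty e^{ct}\|\nabla w_\Omega\|^2dt\le C$, and the claims follow. ∎

For $R\in[\rho,R_1]$ put $d=v_\Omega-v_R$ and $D=\overline{d_\theta}/r$.

**Lemma 3.2.** *On each $B_s\subset\Omega$ we have $\nu rD'=\gamma\overline{d_rd_\theta}$. Furthermore,*
$$2|\langle ex^\perp,d\rangle_\omega|\le(1-c)\|d\|_\omega^2.\tag{6}$$

*Proof.* Average the angular component of (2) and use $\overline{d_r}=0$. This gives $\nu(r^3D')'=\gamma(r^2\overline{d_rd_\theta})'$, and hence the identity. Next,
$$\langle ex^\perp,d\rangle_\omega=2\pi\int_0^\rho r^3(eD+\beta e'D')\,dr+2\pi\beta\rho^2e(\rho)D(\rho).$$
Integrate $r^3eD$ by parts. The boundary terms cancel by the orthogonality in (A3), leaving
$$2\pi\int_0^\rho r^2\mu D'\,dr=\frac\gamma\nu\int_\omega\mu\,d_rd_\theta .$$
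The bound on $\mu$ gives (6). ∎

Let $\zeta=\operatorname{curl}d$. Let $\mathcal B$ be the difference of the Bernoulli pressures $q+\gamma|v|^2/2$ of $v_\Omega$ and $v_R$, normalized by $\mathcal B(0)=0$. Then
$$\nabla\mathcal B-\nu\nabla^\perp\zeta=-\gamma\big(\zeta v_\Omega^\perp+(\operatorname{curl}v_R)\,d^\perp\big).$$
In complex notation the left side is $2\bar\partial(\mathcal B-i\nu\zeta)$, and $2\bar\partial(d_1-id_2)=-i\zeta$. Therefore
$$W:=(d_1-id_2,\ \mathcal B-i\nu\zeta)\quad\text{satisfies}\quad|\bar\partial W|\le C|W|\ \text{ in }\Omega.\tag{7}$$
Since $d$ solves a linear Oseen system with coefficients smooth in the interior, we also have, for fixed $s<s'$ with $B_{s'}\subset\Omega$,
$$\sup_{B_s}(|W|+|\nabla d|)\le C_{s,s'}\|d\|_{L^2(B_{s'})}.\tag{8}$$

The next lemma is a vector form of the similarity principle [15].

**Lemma 3.3.** *Let $\mathcal M(r)=\sup_{B_r}|W|$. If $r_1<r_2<r_3$ and $B_{r_3}\subset\Omega$, then*
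$$\mathcal M(r_2)\le C\mathcal M(r_1)^\alpha\mathcal M(r_3)^{1-\alpha},\qquad\alpha=\frac{\log(r_3/r_2)}{\log(r_3/r_1)},$$
*with $C$ independent of the radii. The same holds about any centre.*

*Proof.* Appending a small constant component preserves (7), so we may assume $W=e^g\mathbf n$ with $g$ real and $|\mathbf n|=1$. The field $\mathbf b=e^{-g}\bar\partial W=\bar\partial\mathbf n+(\bar\partial g)\mathbf n$ is bounded. Take its Hermitian product with $\mathbf n$, apply $\partial$, and use $\operatorname{Re}\langle\Delta\mathbf n,\mathbf n\rangle=-2|\partial\mathbf n|^2-2|\bar\partial\mathbf n|^2$. We get
$$\tfrac14\Delta g=\operatorname{Re}\partial\langle\mathbf b,\mathbf n\rangle+\tfrac12\big(|\partial\mathbf n|^2-|\bar\partial\mathbf n|^2\big).$$
The components of $\partial\mathbf n$ and $\bar\partial\mathbf n$ along $\mathbf n$ have equal modulus. The component of $\bar\partial\mathbf n$ orthogonal to $\mathbf n$ is that of $\mathbf b$. So the last term is at least $-|\mathbf b|^2/2$.

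The Newtonian potentials of a bounded function on $B_{r_3}$ and of its first derivatives are bounded. Thus $g$ differs from a subharmonic function by a uniformly bounded one, and Hadamard's three circles theorem applies. ∎

## 4. Existence and convergence of shape solutions

Every sequence in $\mathcal O^M_\omega$ has a subsequence converging to a member of the class, in the sense that the boundaries converge in Hausdorff distance and locally as $C^1$ graphs [5]. This is the convergence of domains used below.

**Proposition 4.1.** *The map $\Omega\mapsto v_\Omega\in H^1_0(\mathcal D)$ is continuous, and $J_T$ has a minimizer. The only minimizer of $J_s$ is $B_*$, and*
$$J_s(\Omega)-J_s^*\ge c\|v_\Omega-v_{R_*}\|_\omega^2.\tag{9}$$
*Minimizers of $J_T$ satisfy $\|v_{\Omega_T}-v_{R_*}\|^2_\omega\le C/T$ and $\Omega_T\to B_*$.*

*Proof.* Let $\Omega_n\to\Omega$ and extend the states by zero. The usual energy and time-translation estimates do not depend on the domain. So the states converge, along a subsequence, weakly in the energy spaces and strongly in $L^2$. The limits vanish outside $\Omega$ and satisfy the equations against solenoidal fields compactly supported in $\Omega$. By uniqueness they are $u_\Omega$ and $v_\Omega$. Thus $J_T$ is lower semicontinuous and attains its minimum. The stationary energy identity makes the convergence of $v_{\Omega_n}$ strong in $H^1$.

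Inequality (6) with $R=R_*$ shows that $B_*$ is a minimizer and gives (9). If $\Omega$ is another minimizer, then $W=0$ in $\omega$, and hence in $\Omega$ by Lemma 3.3. So $v_{R_*}=0$ on $\partial\Omega$, which forces $\Omega=B_*$.

Finally, $J_s(\Omega_T)\le J_s^*+C/T$ by Lemma 3.1. The last two claims follow from (9) and compactness. ∎

## 5. Domains near the stationary solution

In this section $\Omega\to B_*$, and $o(1)$ refers to this limit. Let $R=R(\Omega)\to R_*$ be the unique radius such that
$$\langle d,x^\perp\rangle_\omega=0,\qquad d=v_\Omega-v_R.\tag{10}$$
Write $\Omega=\{r<R+h(\theta)\}$, so that $\|h\|_{C^1}=o(1)$. The curvature of $\partial\Omega$ is $R_*^{-1}-R_*^{-2}h''+o(1)$, and therefore
$$-m_--o(1)\le h''\le m_++o(1).\tag{11}$$
Set
$$\delta=\|d\|_\omega,\qquad\varepsilon=\|h\|_\infty,\qquad R'=R-\varepsilon,\qquad\Sigma=\Omega\setminus B_{R'},\qquad\mathcal E=\|d\|+\varepsilon^{3/2}.$$
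The strip $\Sigma$ has area $O(\varepsilon)$. We need three facts:
$$\varepsilon^3=o(\overline{h^2}),\qquad\sup_\Omega(|\nabla d|+|W|)=o(1),\qquad\|D\|_{C^1[0,\rho]}+\sup_{r\le R'}|D|\le C\|d\|^2.\tag{12}$$
The first holds because $|h|\ge\varepsilon/2$ on an arc of length $c\sqrt\varepsilon$. For the second, $\nabla d$ and $W$ are uniformly Hölder continuous and tend to zero in the interior by (8). For the third, use Lemma 3.2. By (8), $|\overline{d_rd_\theta}|\le Cr\|d\|^2$ on $\omega$, since this mean vanishes for constant fields. By (10), $D$ has a zero in $[0,\rho]$, from which we integrate.

### 5.1. Stokes extensions

Fix $\rho'\in(\rho,R_*)$, and let $\mathcal I=[\rho',R_1]$ and $\|y\|_*=\|y\|+\|y\|_{H^1(B_{\rho'})}$. For $g\in H^2(\mathcal I)$ with $g(R)=0$, let $E[g]$ be the force-free Stokes flow in $\Omega$ with boundary value $gx^\perp$. Then $\|E[g]\|_{W^{2,4}}\le C\|g\|_{W^{2,4}(\mathcal I)}$. If $gx^\perp\in H^1(\mathcal D)$, put
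$$\Pi[g]=gx^\perp-E[g]\in V(\Omega).$$
This is an elliptic projection, used here as in finite element analysis [16]. On $B_{R'}$ the function $\overline{E[g]_\theta}/r$ is annihilated by $L$, so it is a constant, which we call $\lambda[g]$.

**Lemma 5.1.**

*(i) $\|E[g]\|_*\le C\mathcal E\|g\|_{H^2(\mathcal I)}$, and $\|d\|_{L^3}\le C(\|h\|_{L^2}+\|d\|)$.*

*(ii) Let $P(R)=0$ and $\|Px^\perp\|_{H^1}+\|P\|_{W^{2,\infty}(\mathcal I)}\le1$. Let $s$ be a swirl with $|s|\le|r-R|$, and let $y,\tilde y$ be sums of an element of $V(\Omega)$ and a Lipschitz swirl. Then*
$$|(s\odot y,\nabla\Pi[P])|\le C\mathcal E\|y\|,\qquad|(y\otimes\tilde y,\nabla\Pi[P])|\le C\|y\|_*\|\tilde y\|_* .$$

*(iii) $\lambda[g]=\overline{g(R+h)\,\varrho}$, where $\varrho(\theta)$ does not depend on $g$ and tends uniformly to $1$. Moreover $\lambda[U_R]=O(\mathcal E^2)$.*

*Proof.* (i) If $\xi\in V(\Omega)$ solves $-\Delta\xi+\nabla\varpi=b$, Green's formula gives
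$$(b,E[g])=-\int_{\partial\Omega}g\,x^\perp\cdot(\partial_n\xi-\varpi n).\tag{13}$$
Taking $b\in L^{3/2}$ and using the trace theorem, we obtain $\|E[g]\|_{L^3}\le C\|g(R+h)\|_{L^2}$.

The field $\tilde d=d+E[U_R]$ lies in $V(\Omega)$ and satisfies
$$\nu(\nabla\tilde d,\nabla\phi)=\gamma(v_R\odot d+d\otimes d,\nabla\phi)\qquad\forall\phi\in V(\Omega).\tag{14}$$
Hence $\|\nabla\tilde d\|\le C\|d\|$. This yields the bound on $\|d\|_{L^3}$, and also $\|E[U_R]\|\le C\|d\|$. Since
$$g=\frac{g'(R)}{U_R'(R)}U_R+O\big(|r-R|^{3/2}\|g\|_{H^2(\mathcal I)}\big),$$
the bound on $\|E[g]\|$ follows. Interior estimates give the $H^1(B_{\rho'})$ part.

(ii) We have $(s\odot y):\nabla(Px^\perp)=rP's_\theta\,y_r$. This is the product of a radial gradient field with the $V(\Omega)$ part of $y$, so its integral vanishes. It remains to show that $\|(r-R)\nabla E[P]\|\le C\mathcal E$.

Where $r<R-2\varepsilon$ we have $|r-R|\le2\operatorname{dist}(x,\partial\Omega)$. Interior estimates for the biharmonic field $E[P]$ bound this part by $C\|E[P]\|$. The remaining part is $O(\varepsilon^{3/2})$, because $\nabla E[P]$ is bounded.

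The second inequality holds because $\nabla\Pi[P]$ is bounded in $L^2(B_{\rho'})$ and in $L^\infty(\Omega\setminus B_{\rho'})$.

(iii) Fix a radial $\chi\in C_c^\infty(\omega)$ with $\int\chi r^2dx=1$, so that $\lambda[g]=(\chi x^\perp,E[g])$. Let $-LX=\chi$ with $X(R)=0$. Then $X'(R)=-1/(2\pi R^3)$, and (13) applies with $\xi=\Pi[X]$.

The field $E[X]$ is bounded in $W^{2,4}$ and tends to zero in $L^2$, so $\nabla E[X]=o(1)$ uniformly. Also $\varpi$ is bounded and $x^\perp\cdot n=o(1)$. Hence $x^\perp\cdot(\partial_n\xi-\varpi n)=-1/(2\pi R)+o(1)$, which proves the formula.

Finally,
$$\lambda[U_R]=(\nabla\Pi[X],\nabla\tilde d)-(\chi x^\perp,d)=O(\mathcal E^2)$$
by (14), (ii), (8) and (12). ∎

### 5.2. The stationary functional

The next two lemmas show that an observation of accuracy $T^{-1/2}$ detects the frequencies of $h$ below $k$, and can miss those above.

**Lemma 5.2.** *(i) For each $\eta>0$, we have $\|d\|\le\eta\|h\|_{L^2}+C_\eta\delta$ when $\Omega$ is close enough to $B_*$.*

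*(ii) Suppose $T\to\infty$ and $\delta=O(T^{-1/2})$. Then $h=H+o(k^{-2})$ uniformly, where $-m_-\le H''\le m_+$ and $H$ has no frequency of modulus below some $n=(1-o(1))k$.*

*Proof.* (i) For small $\sigma>0$, Hölder's inequality and Lemma 5.1(i) bound the $L^2$ norm of $d$ outside $B_{R_*-\sigma}$ by $C\sigma^{1/6}(\|h\|_{L^2}+\|d\|)$. Inside, Lemma 3.3 and (8) bound it by $C_\sigma\delta^\alpha\|d\|^{1-\alpha}$ with $\alpha=\alpha(\sigma)>0$. Now use Young's inequality.

(ii) Fix $\eta\in(0,1/4)$, on which constants may depend. Put $\tau=(1-\eta)k$ and $N=(1-2\eta)k$. Choose $\rho_1<\rho$ with $(1-\eta)\log(R_*/\rho_1)<\log(R_*/\rho)$. Since $T^{-1/2}=(\rho/R_*)^k$, estimate (8) gives $\mathcal M(\rho_1)\le Ce^{-ck}(\rho_1/R')^\tau$. By Lemma 3.3 and (12),
$$|W|\le o(1)\,(r/R')^\tau\qquad(\rho_1\le r\le R').$$

Let $Q$ be a de la Vallée Poussin operator in $\theta$ that keeps frequencies up to $(1-3\eta)k$ and removes those above $N$. Its kernel is real and bounded in $L^1$.

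Suppose $(\partial_r+\frac ir\partial_\theta)g=b$. The Fourier coefficients satisfy $\hat g_l'-l\hat g_l/r=\hat b_l$. For $t\ge1$, the multiplier $t^l$ has norm at most $t^N$ on trigonometric polynomials of degree at most $N$ with the uniform norm, by the maximum principle. Thus
$$\|Qg(r)\|_\infty\le(r/\rho_1)^N\|Qg(\rho_1)\|_\infty+\int_{\rho_1}^r(r/s)^N\|Qb(s)\|_\infty\,ds .$$

Take first $g=\mathcal B-i\nu\zeta$. Since $\tau-N=\eta k$, (7) gives $\|Q\zeta(r)\|_\infty\le o(k^{-1})(r/R')^\tau$. Take next $g=r(d_r-id_\theta)$, for which $b=-ir\zeta$. This gives $\|Qd_\theta(R')\|_\infty=o(k^{-2})$.

On the other hand $d=-v_R$ on $\partial\Omega$, so (12) yields $d_\theta(R',\cdot)=-RU_R'(R)h+o(\varepsilon)$. Therefore $\|Qh\|_\infty=o(k^{-2}+\varepsilon)$.

Jackson's inequality and (11) give $\|h-Qh\|_\infty\le Ck^{-2}$. Hence $\varepsilon=O(k^{-2})$ and $\|Qh\|_\infty=o(k^{-2})$. By Bernstein's inequality, $(Qh)''=o(1)$. We take $H=(1-o(1))(h-Qh)$ and let $\eta\to0$ slowly. ∎

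**Lemma 5.3.** *Fix $\rho<\rho_2<\rho_3<R_*$. If $\Omega$ is close to $B_*$ and invariant under rotation by $2\pi/n$, $n\ge3$, then $\delta\le C(\rho_2/\rho_3)^n$, with $C$ independent of $n$.*

*Proof.* Choose $\hat R\to R_*$ so that $\hat d=v_\Omega-v_{\hat R}$ has zero curl at the origin. By (10), $\delta\le\|\hat d\|_\omega$.

Let $\Psi$ be the stream function of $\hat d$, with $\Psi(0)=0$. It is invariant under the rotation, by uniqueness of $v_\Omega$. It solves a homogeneous linear equation with principal part $\Delta^2$ and smooth coefficients. So its first nonzero Taylor term, if any, is biharmonic.

If this term has degree $j$, it contains only the frequencies $\pm j$ and $\pm(j-2)$. For $j<n$, invariance leaves only $r^2$, which the choice of $\hat R$ excludes. Hence $\Psi=O(r^n)$, and the field $W$ built from $\hat d$ is $O(r^{n-2})$.

Letting $r_1\to0$ in Lemma 3.3 gives $\mathcal M(\rho_2)\le C(\rho_2/\rho_3)^{n-2}$. We conclude by (8). ∎

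### 5.3. The time-averaged functional

**Proposition 5.4.** *As $T\to\infty$ and $\Omega\to B_*$,*
$$J_T(\Omega)=J_T(B_R)+\Theta\delta^2-\frac{\kappa+o(1)}T\,\overline{h^2},\qquad c\le\Theta\le C.\tag{15}$$

*Proof.* **1. The transient of the disc.** Put $\vartheta(t)=t^{-7/8}e^{-ct}$, an integrable function. Observe that $G_t$ is the Dirichlet heat flow of $-F$ in a ball of $\mathbb R^4$, and that $F$ lies in the domain of $(-\Delta)^{1/8}$. Hence $|G_t|\le Ce^{-ct}$ and $\|G_t\|_{H^2}\le C\vartheta$.

Let $LS=0$ with $S(R)=0$ and $S'(R)=U_R'(R)$. Extend $G$ by $a(t)S$ for $r>R$. The extension is $C^1$ in $r$, and
$$\|G\|_{W^{2,\infty}(0,R_1)}\le Ce^{-ct},\qquad\|G_t\|_{H^2(\mathcal I)}+|a'|\le C\vartheta .$$

The function $G-aU_R$ vanishes to second order at $R$, and $\nu L(G-aU_R)=aF+G_t\mathbf 1_{r<R}$. Since $G_t(R,t)=0$, it equals $\frac{aF(R)}{2\nu}(r-R)^2+O(\vartheta|r-R|^3)$. By Lemma 5.1(iii),
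$$\lambda[G]=(1+o(1))\frac{aF(R)}{2\nu}\,\overline{h^2}+O(\vartheta\mathcal E^2).\tag{16}$$

**2. Energy estimate.** Set $w_R=-Gx^\perp$, $u_R=v_R+w_R$ and $y=w_\Omega-w_R$. Then $y(0)=-d+O(\varepsilon^2)\mathbf 1_\Sigma$, and for $\phi\in V(\Omega)$,
$$\langle y_t,\phi\rangle+\nu(\nabla y,\nabla\phi)=\gamma(\mathcal N,\nabla\phi)+(j,\phi).\tag{17}$$
Here
$$\mathcal N=u_R\odot y+w_R\odot d+d\odot y+y\otimes y,\qquad j=a'S\mathbf 1_{r>R}\,x^\perp=O(\vartheta\varepsilon)\mathbf 1_\Sigma .$$

Let $z=y-E[G]\in V(\Omega)$. By Lemma 5.1(i) and the bound $\|E[G]\|_\infty\le Ce^{-ct}$,
$$\|\mathcal N-v_\Omega\odot z-z\otimes z\|\le Ce^{-ct}(\|z\|+\mathcal E),\qquad\|j\|+\|E[G_t]\|\le C\vartheta\mathcal E,\qquad\|z(0)\|\le C\mathcal E .$$
Test (17) with $z$. Using $(\nabla E[G],\nabla z)=0$ and (5), we obtain
$$\frac d{dt}\|z\|^2+\nu_0\|\nabla z\|^2\le C\vartheta(\|z\|^2+\mathcal E^2).$$
The inequalities of Gronwall and Poincaré now give
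$$\int_0^\infty e^{ct}\|y\|_*^2\,dt\le C\mathcal E^2.\tag{18}$$

Let $\ell=\langle u_R-u_D,\cdot\rangle_\omega$. Expanding the squares,
$$K_T(\Omega)-K_T(B_R)=\nu\int_0^T\big(2\ell(y)+\|y\|_\omega^2+2\langle d,y+w_R\rangle_\omega\big)dt=2\nu\int_0^T\ell(y)\,dt+O(\mathcal E^2).\tag{19}$$
We used (18), and (12) for $\langle d,w_R\rangle_\omega=\langle Dx^\perp,w_R\rangle_\omega$.

**3. The adjoint state.** Let $\psi=Px^\perp$ solve $-\psi_t-\nu\Delta\psi=\ell$ in $B_R$, with zero boundary values and $\psi(T)=0$. In $H^{-1}$, the source $\ell$ is bounded and $\ell_t$ is integrable on $(0,\infty)$. Integrating by parts in Duhamel's formula shows that $\psi$ is bounded in $H^1$.

The source is supported in $\overline\omega$ and the terminal value is zero. By local parabolic regularity, all derivatives of $P$ are therefore bounded on $[\rho',R]\times[0,T]$, uniformly in $T$. Extend $P$ to $r>R$ by a multiple of $S$, in $C^1$ fashion. Then $P$ and $P_t$ are bounded in $W^{2,\infty}(\mathcal I)$ and vanish at $R$. Moreover
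$$-\psi_t-\nu\Delta\psi=\ell+O(\varepsilon)\mathbf 1_\Sigma\ \text{ in }\Omega,\qquad|\psi|+|\Delta\psi|\le C\varepsilon\ \text{ in }\Sigma.\tag{20}$$

Test (17) with $\phi=\Pi[P]=\psi-E[P]$ and integrate by parts in time. The following terms are $O(\mathcal E^2)$:

- $\int_0^T(\mathcal N,\nabla\phi)$, by Lemma 5.1(ii), (8) and (18);
- $\int_0^T(j,\phi)$ and $\int_0^T(y,E[P_t])$, by Lemma 5.1(i), (18) and (20);
- $(y(0),\phi(0))$, by the same bounds and because $\int_{B_{R'}}d\cdot\psi=O(\|d\|^2)$ by (12).

Furthermore $(\nabla y,\nabla\phi)=(\nabla z,\nabla\psi)=\langle-\Delta\psi,y-E[G]\rangle$. With (20), this leaves
$$\int_0^T\ell(y)\,dt=\int_0^T\langle-\nu\Delta\psi,E[G]\rangle\,dt+O(\mathcal E^2).$$
The strip $\Sigma$ contributes $O(\mathcal E^2)$ to the integral on the right. Since $\psi$ is a swirl, the disc $B_{R'}$ contributes $-2\pi\nu R'^3P_r(R',t)\lambda[G]$ to the integrand.

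Green's formula for $\psi$ and $Zx^\perp$ in $B_R\times(0,T)$ gives
$$-2\pi\nu R^3\int_0^TP_r(R,t)\,a\,dt=\int_0^T\ell(Zx^\perp)\,dt .$$
Together with (16), we obtain
$$2\nu\int_0^T\ell(y)\,dt=\Big(F(R)\int_0^T\ell(Zx^\perp)\,dt+o(1)\Big)\overline{h^2}+O(\mathcal E^2).$$

**4. Conclusion.** The function $\int_0^\infty Z\,dt$ is annihilated by $L$, so it is constant in $r$. By (A3), the part $ex^\perp$ of $u_{R_*}-u_D$ thus contributes nothing in the limit, and the bracket tends to $-\kappa$. By (19) and (12),
$$K_T(\Omega)-K_T(B_R)=-(\kappa+o(1))\overline{h^2}+O(\|d\|^2).$$

By (10), $J_s(\Omega)-J_s(B_R)=\nu(\delta^2+2\langle ex^\perp,d\rangle_\omega)$, which is comparable to $\delta^2$ by (6). Lemma 5.2(i), with $\eta\to0$ so slowly that $C_\eta^2=o(T)$, absorbs the term $O(\|d\|^2)/T$. This proves (15). ∎

## 6. Proof of formula (4)

When $\kappa>0$, Section 5 reduces the design problem to maximizing $\overline{H^2}$ under a curvature bound and a spectral gap. We use the following theorem of L. Hörmander [8].

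*Let $H$ be real and periodic, with no frequency of modulus below $n>0$, and let $-m_-\le H^{(j)}\le m_+$. Then $n^jH$ takes its values in the range of the mean-zero periodic function whose $j$-th derivative is $\varphi''$.*

The $L^2$ bound below belongs to a classical family of inequalities associated with L. V. Taikov and V. F. Babenko, and rests on Kolmogorov's comparison method (see [9]). We give a proof because we need the case of near equality. For $\Lambda>0$ define
$$\operatorname{dev}_\Lambda(H,n)=\int_0^{2\pi}\min_s\max_{|x|\le\Lambda}\big|n^2H(\theta+x/n)-\varphi(s+x)\big|\,d\theta .$$

**Lemma 6.1.** *Let $H$ be $2\pi$-periodic, with $-m_-\le H''\le m_+$ and no frequency of modulus below $n$. Then $n^2\|H\|_\infty\le\|\varphi\|_\infty$ and $n^4\overline{H^2}\le\overline{\varphi^2}$. If $n\to\infty$ and $n^4\overline{H^2}\to\overline{\varphi^2}$, then $\operatorname{dev}_\Lambda(H,n)\to0$ for every $\Lambda$.*

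*Proof.* Consider $Y(x)=n^2H(x/n)$ on a circle of length $2\pi n$. Hörmander's theorem, applied to $H$ and to its mean-zero primitive, gives $\min\varphi\le Y\le\max\varphi$ and
$$\Big|\int_IY\Big|\le A:=\int_0^{2\pi}\varphi_+\qquad\text{for every arc }I .$$
Taylor's formula then yields
$$|Y'|\le\Gamma(Y),\qquad\Gamma(y)^2:=\min\{2m_-(\max\varphi-y),\ 2m_+(y-\min\varphi)\},$$
with equality for $\varphi$.

Let $l_\pm$ be the lengths of the positive and negative arches of $\varphi$, so that $l_++l_-=2\pi$. Let $I=(x_0,x_1)$ be a component of $\{Y>0\}$. Put $\xi(x)=\int_{x_0}^xY$ and $A_I=\xi(x_1)\le A$. Integrating the differential inequality from either end gives
$$\int_0^{Y(x)}\frac{dy}{\Gamma(y)}\le\operatorname{dist}(x,\partial I),\qquad\int_0^{Y(x)}\frac{y\,dy}{\Gamma(y)}\le\min\{\xi,A_I-\xi\}.\tag{21}$$
Both are equalities on the positive arch of $\varphi$.

By the first inequality, $Y$ lies below the increasing half of that arch, continued by its maximum and evaluated at $\operatorname{dist}(x,\partial I)$. Hence $A_I\le A|I|/l_+$ when $|I|\le l_+$. The same bound is trivial when $|I|>l_+$.

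The second inequality reads $Y\le\Phi(\min\{\xi,A_I-\xi\})$, with $\Phi$ strictly increasing on $[0,A/2]$. Hence
$$\int_IY^2\,dx=\int_0^{A_I}Y\,d\xi\le A_I\,p_+(A_I),\qquad p_+(s):=\frac2s\int_0^{s/2}\Phi .$$
Here $p_+$ is strictly increasing, and $Ap_+(A)=\int_0^{2\pi}\varphi_+^2$. Negative components obey the same bounds with $l_-$ and a function $p_-$.

Let $\mathcal S=\int Y_+=\int Y_-$. Summing over components gives $\mathcal Sl_\pm\le A|\{\pm Y>0\}|$, so $\mathcal S\le nA$. Therefore
$$\int Y^2\le\mathcal S\,\big(p_+(A)+p_-(A)\big)\le n\int_0^{2\pi}\varphi^2 .$$

Suppose now that equality holds up to $o(n)$. Then $\mathcal S=nA-o(n)$. For each $\sigma>0$, the components with $A_I\le A-\sigma$ contribute $o(n)$ to $\mathcal S$. So there are $n-o(n)$ components of each sign with $A_I=A-o(1)$, and each has length at least $l_\pm-o(1)$. The total length is $2\pi n$, so all but $o(n)$ of them have length $l_\pm+o(1)$, and these cover all but $o(n)$ of the circle.

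On each such component, $|Y|$ lies below the majorant from (21) and has the same integral up to $o(1)$. As $Y''$ is bounded, $Y$ is $C^1$-close there to an arch of $\varphi$. All but $o(n)$ of the gaps between these components have length $o(1)$. Across such a gap the sign alternates, because $\Gamma(0)>0$ and $Y'$ is Lipschitz. Hence $\operatorname{dev}_\Lambda(H,n)\to0$. ∎

**Theorem 6.2.** *Assume (A1)–(A3), and let $K_*=\lim_{T\to\infty}K_T(B_*)$. For each $T$, let $\Omega_T$ be any minimizer of $J_T$ in $\mathcal O_\omega^M$.*

*(i) If $\kappa>0$, then (4) holds. For large $T$ we have $\Omega_T=\{r<R_*+h_T(\theta)\}$, and $\operatorname{dev}_\Lambda(h_T,k)\to0$ for every $\Lambda$. Moreover*
$$J_T^*=J_s^*+\frac{K_*}T-\frac{\kappa\,\overline{\varphi^2}+o(1)}{Tk^4}.\tag{22}$$

*(ii) If $\kappa<0$, then for large $T$ the domain $\Omega_T$ is a centred disc of radius $R_*+O(1/T)$.*

*Proof.* We first compare discs. For $R<\tilde R$ near $R_*$, the difference of the two functions $G$ solves the heat equation in $r<R$. Its initial value is a constant of size $O(\tilde R-R)$, and its boundary value is $O((\tilde R-R)e^{-ct})$. The maximum principle and interior estimates show that $K_T(B_R)$ is Lipschitz in $R$, uniformly in $T$. By (9),
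$$J_T(B_R)-J_T(B_*)\ge c|R-R_*|^2-\frac CT|R-R_*|\ge-\frac C{T^2}.\tag{23}$$
By Proposition 4.1 and (10), Section 5 applies to $\Omega_T$, with $\delta+|R-R_*|=O(T^{-1/2})$.

(ii) Since $J_T(\Omega_T)\le J_T(B_R)$, formula (15) forces $h=0$. The first inequality in (23) then gives $|R-R_*|\le C/T$.

(i) Fix $\eta\in(0,1)$, let $n=\lceil(1+\eta)k\rceil$, and consider
$$\Omega^{n,s}=\{r<R_*+s+(1-\eta)n^{-2}\varphi(n\theta)\}.$$
For small $|s|$ and large $n$ this domain is admissible. Indeed, its curvature is less than $M$ in modulus, so the tangent discs of radius $1/M$ avoid the boundary near the point of contact. They avoid the rest of the boundary because it is $C^1$-close to a circle of radius greater than $1/M$.

The function $s\mapsto\langle v_{\Omega^{n,s}}-v_{R_*},x^\perp\rangle_\omega$ is continuous, and its limit as $n\to\infty$ has the sign of $s$. So there are $s_n\to0$ with $R(\Omega^{n,s_n})=R_*$. For this domain $\overline{h^2}\ge(1-\eta)^2n^{-4}\overline{\varphi^2}$, since $\varphi$ has mean zero.

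Choose $\rho_2,\rho_3$ in Lemma 5.3 with $(1+\eta)\log(\rho_3/\rho_2)>\log(R_*/\rho)$. Then $\delta^2\le CT^{-1-c}$, with constants depending on $\eta$. Inserting this in (15) and letting $\eta\to0$ gives
$$J_T^*\le J_T(B_*)-\frac{\kappa\,\overline{\varphi^2}-o(1)}{Tk^4}.\tag{24}$$

For the minimizer, (15) and (23) give
$$J_T^*\ge J_T(B_*)-\frac C{T^2}-\frac{\kappa+o(1)}T\,\overline{h^2}.\tag{25}$$
Write $h=H+o(k^{-2})$ as in Lemma 5.2(ii). Lemma 6.1 gives $k^4\overline{h^2}\le\overline{\varphi^2}+o(1)$, while (24) and (25) give the reverse inequality. This proves (22), because $K_T(B_*)$ converges exponentially.

It also puts $H$ in the case of near equality of Lemma 6.1. Since $h_T=R-R_*+h=H+o(k^{-2})$, we get $\operatorname{dev}_\Lambda(h_T,k)\to0$. Taking $\Lambda=\pi$ shows that $k^2\|h_T\|_\infty\ge\|\varphi\|_\infty-o(1)$, and Lemma 6.1 gives the matching upper bound. As $d_H(\partial\Omega_T,\partial B_*)=\|h_T\|_\infty$, this is (4). ∎

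The curvature bound fixes the size of the wrinkles, but discs fail to be optimal without it as well.

**Corollary 6.3.** *Let $\kappa>0$. For large $T$, no disc minimizes $J_T$ over the whole class $\mathcal O_\omega$, and*
$$T(\log T)^4\Big(\inf_{\mathcal O_\omega}J_T-J_s^*-\frac{K_*}T\Big)\to-\infty .$$

*Proof.* Every disc in $\mathcal O_\omega$ belongs to $\mathcal O_\omega^{1/\rho}$, where the minimizers for large $T$ are not discs by Theorem 6.2(i). For the second claim, apply (22) with arbitrarily large $M$. The quantities $J_s^*$, $K_*$, $\kappa$ and $k$ do not depend on $M$, while $\overline{\varphi^2}\to\infty$ as $M\to\infty$. ∎

## 7. Examples

**The test problem of [12].** There $\nu=\gamma=\rho=1$, $\beta=0$, the fluid starts from rest, and $f=\frac1{10}(x_2^3,-x_1^3)$. The target is the Stokes flow in $B_2$ with viscosity $1/5$.

Since $\operatorname{curl}f=-\frac3{10}r^2$, the force equals $-\frac3{40}r^2x^\perp$ up to a gradient. After a reflection, (A1) holds with
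$$F=\frac{3r^2}{40},\qquad U_R=\frac{R^4-r^4}{320},\qquad U_D=\frac{80-5r^4}{320}.$$
The orthogonality in (A3) gives $R_*=78^{1/4}\approx2.97$. (The computation in [12] reports a radius of about $3.25$.) Then $e=(4r^4-2)/320$ and $\mu=(r^2-r^6)/640$, so (A3) holds for every $M>1/R_*$.

The hold-all domain is not specified in that experiment. We have $\|f\|_{V^*(\mathcal D)}^2=\pi R_1^{10}/32000$ and $\lambda_1=j_{1,1}^2/R_1^2$, where $j_{1,1}>3.83$ is the first positive zero of the Bessel function $J_1$. So (A2) holds when $R_1^6\le1370$, for instance for $R_1=3.3$.

Since $\beta=0$, Theorem 6.2(i) applies and gives
$$d_H(\partial\Omega_T,\partial B_*)\sim\frac{(\log78)^2\,\|\varphi\|_\infty}{4(\log T)^2}.$$
At $T=128$, the largest horizon computed in [12], one has $k\approx2.2$. Those computations are thus far from the regime of many wrinkles.

**The $H^1$ functional.** Both signs of $\kappa$ occur for $\beta=1$. Take $F\equiv1$, $u_D=v_{R_*}$ and $\gamma$ small. As $\rho\to0$,
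$$\kappa\sim2\pi\rho^2\int_0^\infty G(0,t)Z(0,t)\,dt>0 .$$

On the other hand, integrating $\frac d{dt}\int_{B_*}Gx^\perp\cdot Zx^\perp$ over $(0,\infty)$ gives
$$\int_0^\infty\!\!\int_{B_*}\nabla(Gx^\perp):\nabla(Zx^\perp)\,dx\,dt=\pi R_*^3\,U_{R_*}'(R_*)\int_0^\infty a^2\,dt<0 .$$
By scaling, the ratio of the corresponding $L^2$ term to this one is proportional to $R_*^2$. Hence $\kappa<0$ when $R_*$ is small and $\rho$ is close to $R_*$.

## 8. Conclusion

For rotationally symmetric data we determined the exact rate at which long-time optimal shapes approach the stationary one when $\kappa>0$, together with the wavelength and profile of their wrinkles. Although the optimal values differ by $O(1/T)$, the shapes converge only like $(\log T)^{-2}$. In particular, no faster general rate can hold under a uniform ball condition. This is so even for Stokes flow with polynomial data and a unique stationary minimizer.

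We have not treated the borderline case $\kappa=0$, nor stationary minimizers other than discs. For the latter, the symmetry argument of Lemma 5.3 would have to be replaced by another construction of wrinkles that are invisible from $\omega$.
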